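\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\CT}{C_{TS}}
\newcommand{\KN}{\mathbf{K}_N}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cW}{\mathcal{W}}

\title{Two-Sided Local Private Information Retrieval:\\ A Two-Thirds Power Law for Dense Graph-Based Replicated Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

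\begin{abstract}
Local private information retrieval (PIR) protects the requested index at the servers that store the requested message, and places no constraint on the other servers. We impose the constraint on both groups, so that a server may learn whether it stores the requested message, and nothing else. We call this \emph{two-sided local PIR}, and study it for single-round schemes with $N$ non-colluding servers. We prove that the capacity of the complete graph is $(\frac23+o(1))N^{-2/3}$, whereas its canonical PIR capacity is $\Theta(1/N)$. The converse covers nonlinear schemes, and the same rate is achievable on every simple graph. On any storage with exactly $\rho\geq2$ copies of each message, we achieve the rate $(2^{1/3}/3-o(1))N^{-2/3}$, whatever the number of messages. For the worst such storage, this constant is optimal when $\rho=2$, and the exponent is optimal for every fixed $\rho$. Finally, on simple graphs with $\Omega(N^2)$ edges, we consider local PIR schemes in which each server sees at most $M\leq\sqrt N$ query distributions for the messages it does not store. Their optimal rate is $\Theta((M/N^2)^{1/3})$. On these graphs, the known local PIR rate of order $N^{-1/2}$ therefore requires leakage to servers that do not store the message, but a polynomial gain over canonical PIR does not.
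\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{chor}, a user obtains one of $K$ messages from $N$ servers without telling any single server which one. The capacity is the largest number of desired symbols obtained per downloaded symbol. Sun and Jafar \cite{SJ17} determined it for fully replicated storage. When each message has only a few copies, the storage is described by a graph or hypergraph, with servers as vertices and messages as edges \cite{RTY,BU19}. The bounds in \cite{SGT23,kong,ge,SK26} show that privacy is then expensive. For the complete graph $\KN$, the capacity lies between $(\frac43-o(1))\frac1N$ and $(\frac1{e-2}+o(1))\frac1N$ \cite{ge}.

Meel, Nomeir and Ulukus \cite{local,localJ} reduced this cost by introducing \emph{local PIR}. Call a server a \emph{holder} if it stores the requested message. Local PIR asks only that a holder cannot tell which of its messages is requested, and it attains the rate $1/(2\sqrt{N-1})$ on $\KN$. In that scheme, however, each of the $N-2$ non-holders can read the requested index from its query. The omitted requirement, privacy among the indices that a server does not store, is singled out in \cite{local} as the key difference from canonical PIR. This raises the question of how much of the gain is due to omitting it. Restoring the requirement does not restore canonical PIR, because each server may still learn one bit, namely whether it is a holder. Other relaxations do not cover this case. The model of \cite{arb,arbJ} protects a single set of indices at each server, and weak PIR on graphs \cite{weak,weakeps} bounds a numerical measure of leakage.

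In this work, we study the resulting problem, which we call \emph{two-sided local PIR}. Our main result is that the capacity of $\KN$ is $(\frac23+o(1))N^{-2/3}$. Thus, conceding the one bit multiplies the canonical capacity by a factor of order $N^{1/3}$, while the rate of \cite{local} remains out of reach. The complete graph is asymptotically the worst simple graph. We also find the asymptotic capacity of the worst multigraph, and show that no fixed number of copies improves the worst-case exponent. For dense simple graphs, we determine up to constants how the rate grows from $N^{-2/3}$ to $N^{-1/2}$ as the non-holders are allowed to distinguish more classes of indices. For $d$-regular simple graphs with $2\leq d\leq\sqrt N$, we show that the capacity is $\Theta(1/d)$. All results concern single-round schemes and non-colluding servers.

Our schemes combine two known devices: the partition queries used on star graphs \cite{SGT23,SK26}, and the cancellation of each edge between its two endpoints \cite{RTY}. The new step is to hide the requests for side information inside a random clique of servers. The sharp converse adapts the iterated conditional copies with which Tian \cite{tian} recently settled the exact-repair tradeoff of $(n,k,k)$ regenerating codes. That argument builds on the copy construction of Zhang and Yeung \cite{ZY}, and extends the linear bounds of \cite{PK,duursma}. We apply it in two nested layers, where the copies made for the non-holders serve as side information for the holders.

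\section{Problem Formulation}
We use the model of \cite{local}. The messages $W_1,\ldots,W_K$ are independent and uniform on $\mathbb F_q^L$, and entropies are in $q$-ary units. Server $n\in[N]$ stores $\cW_n=\{W_k:k\in\cI_n\}$. The storage $G$ is \emph{$\rho$-replicated} if each message is stored on exactly $\rho$ servers. For $\rho=2$ it is a multigraph, and it is a simple graph if two servers share at most one message.

The desired index $\theta$ is uniform on $[K]$. If $\theta=k$, the user sends a query $Q_n^{[k]}$, from a finite set, to server $n$. The index $\theta$, the collection $\cQ$ of all the $Q_n^{[k]}$, and the messages are mutually independent. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},\cW_n)$, and this function does not depend on $k$. Decodability means
\begin{align}\label{eq:dec}
H(W_k\mid A_1^{[k]},\ldots,A_N^{[k]},\cQ)=0,\qquad k\in[K].
\end{align}
With $D_k=\sum_nH(A_n^{[k]})$ and $\E[D]=\frac1K\sum_kD_k$, the rate is $L/\E[D]$.

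A scheme is \emph{two-sided locally private} if, for every server $n$,
\begin{align}
I(\theta;Q_n^{[\theta]},\cW_n\mid\theta\in\cI_n)&=0,\label{eq:priv1}\\
I(\theta;Q_n^{[\theta]},\cW_n\mid\theta\notin\cI_n)&=0.\label{eq:priv0}
\end{align}
Equivalently, $Q_n^{[k]}$ has one distribution for all $k\in\cI_n$, the \emph{holder law}, and one for all $k\notin\cI_n$, the \emph{non-holder law}. Let $\CT(G)$ be the supremum of the rates of such schemes. Local PIR, with capacity $C(G)$, imposes only \eqref{eq:priv1}. Canonical PIR requires in addition that the two laws coincide. Hence,
\begin{align}
C_{PIR}(G)\leq\CT(G)\leq C(G).
\end{align}

\begin{remark}\label{rem:L}
We describe our schemes for $L=1$ and count the expected number of downloaded symbols. A server that receives the \emph{null query} returns nothing. If the same queries are applied to each of $L$ symbols, the entropy of the answer lengths stays bounded as $L\to\infty$. The reciprocal of this count is therefore achievable in the limit. Our converses bound $\sum_nH(A_n^{[k]}\mid Q_n^{[k]})\leq D_k$, so the results hold under either way of measuring the download.
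\end{remark}

\section{Motivating Examples}
In a simple graph, we write $W_{uv}$ for the message shared by servers $u$ and $v$.

\begin{example}[What non-holders learn in local PIR]
To retrieve $W_{12}$ on $\mathbf K_4$, the scheme of \cite{local} downloads sums of two symbols from servers $1$ and $2$. It removes the interference by asking each server $m\in\{3,4\}$ for one symbol of $W_{1m}$ and one of $W_{2m}$. This query names both holders, so server $m$ learns $\theta$. The same happens on $\KN$ whenever the sums have at least two terms.
\end{example}

\begin{example}[Regular graphs]\label{ex:reg}
On a $d$-regular graph, choose one of the two holders at random, download all its messages, and send the null query to everyone else. Both \eqref{eq:priv1} and \eqref{eq:priv0} hold, so $\CT(G)\geq1/d$. For the cycle, $C(\mathbf C_N)=\frac12$ by \cite{local}. Hence $\CT(\mathbf C_N)=\frac12$, while $C_{PIR}(\mathbf C_N)=\frac2{N+1}$ \cite{BU19}. On $\KN$, however, this scheme gives only $\frac1{N-1}$.
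\end{example}

\begin{example}[Hiding a request in a clique]
Table~\ref{tab:K7} shows one outcome of our scheme on $\mathbf K_7$ over $\mathbb F_2$, when $W_{12}$ is desired. Server $1$ returns the sums over a random partition of its messages. The user now needs $W_{13}$, and asks server $3$ for it together with two edges of the clique $\{3,4,5\}$. Server $3$ cannot tell which of the servers $1,4,5$ is a holder, if any. The first answer of server $1$ and the answers of servers $3,4,5$ add up to $W_{12}$. Server $6$ receives a dummy query.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|}
\hline
server & answers\\ \hline
$1$ & $W_{12}+W_{13},\quad W_{14}+W_{16},\quad W_{15},\quad W_{17}$\\ \hline
$3$ & $W_{13}+W_{34}+W_{35}$\\ \hline
$4$ & $W_{34}+W_{45}$\\ \hline
$5$ & $W_{35}+W_{45}$\\ \hline
$6$ & $W_{26}+W_{67}$\\ \hline
$2,\ 7$ & none\\ \hline
\end{tabular}
\caption{One outcome of the retrieval of $W_{12}$ on $\mathbf K_7$.}
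\label{tab:K7}
\end{table}

A random clique on a fraction $a$ of the servers costs about $aN$ symbols and contains a given edge with probability $a^2$. It can thus hide requests that occur with probability $a^2$, which calls for a partition into about $1/a^2$ parts. Balancing $aN$ against $1/a^2$ suggests a download of order $N^{2/3}$.
\end{example}

\section{Main Results}
We give two definitions, then the asymptotic capacities, and then bounds for general graphs. All $o(1)$ terms refer to $N\to\infty$, and can be bounded by functions of $N$ alone.

\begin{definition}[Complete storage]
In $\KN^{\rho,\mu}$, every set of $\rho$ servers stores its own $\mu\geq1$ messages. In particular, $\KN=\KN^{2,1}$.
\end{definition}

\begin{definition}[Type of a scheme]
A scheme satisfying \eqref{eq:dec} has type $(M_1,M_0)$ if, for every server $n$, the queries $Q_n^{[k]}$ have at most $M_1$ distinct laws for $k\in\cI_n$, and at most $M_0$ distinct laws for $k\notin\cI_n$.
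\end{definition}
Two-sided local schemes are those of type $(1,1)$, and local schemes are those of type $(1,K)$.

\begin{theorem}\label{thm:complete}
Every simple graph $G$ on $N$ vertices has $\CT(G)\geq(\frac23-o(1))N^{-2/3}$. For the complete graph,
\begin{align}
\CT(\KN)=\Big(\frac23+o(1)\Big)N^{-2/3}.
\end{align}
\end{theorem}
The scheme is given in Section~\ref{sec:ach1}, and the converse in Section~\ref{sec:conv}. The next result allows any number of messages and any number of copies.

\begin{theorem}\label{thm:any}
For every $\rho\geq2$, every $\rho$-replicated storage $G$ on $N$ servers satisfies
\begin{align}\label{eq:any}
\CT(G)\geq\Big(\frac{2^{1/3}}3-o(1)\Big)N^{-2/3}.
\end{align}
This bound is tight in the following two senses.
\begin{enumerate}
\item If $\mu\geq N$, then $\CT(\KN^{2,\mu})=(2^{1/3}/3+o(1))N^{-2/3}$.
\item For fixed $\rho\geq2$ and any $\mu\geq1$, we have $\CT(\KN^{\rho,\mu})=\Theta(N^{-2/3})$, with constants depending only on $\rho$.
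\end{enumerate}
\end{theorem}
We prove \eqref{eq:any} in Section~\ref{sec:ach2}, part 1 in Section~\ref{sec:conv}, and part 2 in Appendix~\ref{app:rho}. We next allow the servers to learn more.

\begin{theorem}\label{thm:type}
On a simple graph with average degree $d=2K/N$, every scheme of type $(M_1,M_0)$ has rate at most
\begin{align}
\max\bigg\{32\Big(\frac{M_0M_1}{d^2}\Big)^{1/3},\ \frac{64M_1}{d}\bigg\}.
\end{align}
\end{theorem}

\begin{theorem}\label{thm:M}
For every simple graph on $N$ vertices and every integer $1\leq M\leq\sqrt N$, the supremum of the rates of schemes of type $(1,M)$ is at least $\frac1{21}(M/N^2)^{1/3}$.
\end{theorem}
The proofs are in Appendix~\ref{app:type} and Section~\ref{sec:ach3}, respectively.

\begin{corollary}\label{cor:dense}
Fix $\delta>0$, and let $G$ be a simple graph with $K\geq\delta N^2$. The following hold, with constants depending only on $\delta$.
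\begin{enumerate}
\item $\CT(G)=\Theta(N^{-2/3})$. This includes the complete balanced bipartite graph.
\item For $1\leq M\leq\sqrt N$, the optimal rate of schemes of type $(1,M)$ is $\Theta((M/N^2)^{1/3})$. A local PIR scheme whose rate is of order $N^{-1/2}$ must use $\Omega(\sqrt N)$ different non-holder laws at some server.
\item Suppose that the query law of each server depends on $\theta$ only through a $B$-bit function of $\theta$, chosen freely for that server. Then the rate is $O((2^B/N)^{2/3})$. Thus, no other choice of a bounded number of revealed bits improves the exponent.
\end{enumerate}
\end{corollary}
These statements follow by using $d\geq2\delta N$ in Theorem~\ref{thm:type} and comparing with Theorem~\ref{thm:M}. For part 3, take $M_0=M_1=2^B$ and recall that every rate is at most $1$.

\begin{theorem}\label{thm:reg}
Let $G$ be a $d$-regular simple graph with $d\geq2$, whose connected components have at most $N_0$ vertices each. Then,
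\begin{align}
\max\Big\{\frac1d,\ \frac1{21N^{2/3}}\Big\}\leq\CT(G)\leq164\max\bigg\{\frac1d,\ \Big(\frac{N_0}{dN^2}\Big)^{1/3}\bigg\}.
\end{align}
\end{theorem}
The lower bound combines Example~\ref{ex:reg} and Theorem~\ref{thm:M}. The upper bound is proved in Appendix~\ref{app:type}.

\begin{corollary}
For $d\geq2$, Theorem~\ref{thm:reg} gives the following capacities, up to absolute constants.
\begin{enumerate}
\item Every $d$-regular simple graph with $d\leq\sqrt N$ has $\CT(G)=\Theta(1/d)$.
\item A disjoint union of copies of $\mathbf K_{d+1}$ has $\CT(G)=\Theta(\max\{1/d,N^{-2/3}\})$. In contrast, its local PIR capacity does not decrease with the number of copies \cite{local}.
\end{enumerate}
\end{corollary}

\begin{remark}
We do not determine the order of $\CT(G)$ for connected $d$-regular graphs with $\sqrt N\ll d\ll N$, nor the leading constant for $\KN^{\rho,\mu}$ with $\rho\geq3$.
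\end{remark}

\section{Achievability Proofs}
A \emph{Bernoulli$(a)$ subset} of a set contains each element independently with probability $a$. In all three schemes, server $u$ can compute one symbol $X_{uv}$ for each $v\neq u$. There are two kinds of non-null queries. A \emph{coloring} $\chi:[N]\setminus\{u\}\to[t]$ asks for the sum of $X_{uv}$ over each of the $t$ color classes. A \emph{set} $\Gamma\subseteq[N]\setminus\{u\}$ asks for the single symbol $\sum_{v\in\Gamma}X_{uv}$. The user first selects the \emph{useful} queries, which are needed for decoding, and then adds dummy queries as follows.

\begin{lemma}\label{lem:pad}
Let $P$ be a law on the queries of a server. Suppose that the server is assigned at most one useful query, which equals $\Gamma$ with probability $p(\Gamma)\leq P(\Gamma)$ for every $\Gamma$. By sending a suitable dummy query whenever no useful one is assigned, the user can make the law of the query exactly $P$.
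\end{lemma}
\begin{Proof}
No useful query is assigned with probability $\sum_\Gamma(P(\Gamma)-p(\Gamma))$. In that event, send $\Gamma$, which may be the null query, with probability proportional to $P(\Gamma)-p(\Gamma)$.
\end{Proof}

\subsection{Achievability of Theorem~\ref{thm:complete}}\label{sec:ach1}
For $u<v$, let $X_{uv}=W_{uv}$ and $X_{vu}=-W_{uv}$, where $W_{uv}=0$ if $\{u,v\}$ is not an edge. Set
\begin{align}
t=\lceil N^{2/3}/2\rceil,\qquad a=(2t)^{-1/2},\qquad b=a/(1-a)^2.
\end{align}
For large $N$, we have $1/t\leq a$ and $b\leq1$. Let $P_m$ be the law that gives the null query with probability $1-b$, and otherwise gives a Bernoulli$(a)$ subset of $[N]\setminus\{m\}$.

Let $i,j$ be the holders. The user picks $c\in\{i,j\}$ uniformly, and we call the other holder $o$. Server $c$ receives a uniform coloring $\chi$, and server $o$ receives the null query. Each holder therefore sees a law that does not depend on $\theta$, which is \eqref{eq:priv1}. Let
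\begin{align}\label{eq:T}
T=\{m\notin\{i,j\}:\chi(m)=\chi(o)\}.
\end{align}
Enlarge $T$ to a set $S$ by adding each other non-holder independently with probability $(a-1/t)/(1-1/t)$. Given $c$, the non-holders behave independently, and each lies in $T$ with probability $1/t$ and in $S$ with probability $a$. Each $m\in S$ is assigned the useful set
\begin{align}
\Gamma_m=\begin{cases}(S\setminus\{m\})\cup\{c\},&m\in T,\\ S\setminus\{m\},&m\in S\setminus T.\end{cases}
\end{align}
The terms inside $S$ cancel in pairs, so the useful answers add up to $\sum_{m\in T}X_{mc}$. The sum of color $\chi(o)$ from server $c$ is $X_{co}+\sum_{m\in T}X_{cm}$. Adding the two gives $X_{co}=\pm W_{ij}$.

Fix a non-holder $m$. For every $Z\subseteq\{i,j\}$,
\begin{align}\label{eq:dom}
\Pr\big(m\in S,\ \Gamma_m\cap\{i,j\}=Z\big)\leq a^{1+|Z|},
\end{align}
since the left side equals $a-1/t$, $1/(2t)$ and $0$ for $|Z|=0,1,2$, respectively. The set $S\setminus\{m\}$ is independent of this event, and is a Bernoulli$(a)$ subset of $[N]\setminus\{i,j,m\}$. Denote its law by $\pi$. Then $m$ is assigned the useful set $\Gamma'\cup Z$ with probability at most
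\begin{align}
a^{1+|Z|}\pi(\Gamma')\leq b\,a^{|Z|}(1-a)^{2-|Z|}\pi(\Gamma')=P_m(\Gamma'\cup Z).
\end{align}
By Lemma~\ref{lem:pad}, the query of $m$ can be given the law $P_m$ for every $\theta\notin\cI_m$, which is \eqref{eq:priv0}. The expected download is $t+(N-2)b=\frac32N^{2/3}+O(N^{1/3})$.

\subsection{Achievability of Theorem~\ref{thm:any}}\label{sec:ach2}
For all $u<v$ and $k\in\cI_u\cap\cI_v$, draw independent uniform coefficients $r_{uv}(k)\in\mathbb F_q$, and set $r_{vu}(k)=-r_{uv}(k)$. Pick a uniform ordered pair $(i,j)$ of distinct holders, and add $1$ to $r_{ij}(\theta)$ only. Every server $u$ receives all its coefficients $r_{uv}(k)$, and uses $X_{uv}=\sum_kr_{uv}(k)W_k$. The coefficients seen by any one server are uniform, and independent of $\theta$ and of all the other choices. Moreover, $X_{ij}+X_{ji}=W_\theta$, while $X_{uv}+X_{vu}=0$ for all other pairs.

Let $t=\lceil(N/4)^{2/3}\rceil$ and $a=t^{-1/2}$, and define $b$ and $P_m$ from $a$ as before. Servers $i$ and $j$ receive independent uniform colorings. These define sets $T_i,T_j\subseteq[N]\setminus\{i,j\}$ as in \eqref{eq:T}. For large $N$ we have $a\geq2/t$, so independent additions enlarge $T_i\cup T_j$ to a Bernoulli$(a)$ subset $S$ of $[N]\setminus\{i,j\}$. Each $m\in S$ is assigned the useful set
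\begin{align}
\Gamma_m=(S\setminus\{m\})\cup\{c\in\{i,j\}:m\in T_c\}.
\end{align}
The useful answers, together with the color sums containing $X_{ij}$ and $X_{ji}$, add up to $W_\theta$.

Given $(\theta,i,j)$, inequality \eqref{eq:dom} holds for every $m\notin\{i,j\}$, because $1/t=a^2$ and $1/t^2\leq a^3$. By Lemma~\ref{lem:pad}, its set query can be given the law $P_m$. Servers $i$ and $j$ also receive independent dummy queries with laws $P_i$ and $P_j$. Thus, every server $m$ sees a query with law $P_m$. A holder sees in addition, independently and with probability $2/\rho$, a uniform coloring. Both privacy conditions follow. The expected download is $2t+Nb=3\cdot2^{-1/3}N^{2/3}+O(N^{1/3})$, which proves \eqref{eq:any}.

\subsection{Proof of Theorem~\ref{thm:M}}\label{sec:ach3}
Use the symbols $X_{uv}$ of Section~\ref{sec:ach1}. Fix a partition of the servers into $M$ blocks of size at most $2N/M$. Set
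\begin{align}
\Delta=(N^2/M)^{1/3},\qquad t=\lceil8\Delta\rceil,\qquad a=\frac{M\Delta}{4N}.
\end{align}
Then $a\leq\frac14$, since $M\leq\sqrt N$, and $2/(ta)\leq\Delta/N\leq1$.

Let $c<o$ be the holders, and let $V_c$ be the block containing $c$. The holders receive independent uniform colorings, and the coloring of $c$ defines $T$ as in \eqref{eq:T}. Let $S$ be an independent Bernoulli$(a)$ subset of $V_c\setminus\{c,o\}$. Every non-holder has two query slots. In the first, each $m\in T$ is assigned the useful set $(S\setminus\{m\})\cup\{c\}$. In the second, each $m\in S$ is assigned the useful set $T\setminus\{m\}$. The useful answers again add up to $\sum_{m\in T}X_{mc}$, so the user decodes as before.

We apply Lemma~\ref{lem:pad} to each slot separately. The target law of the first slot is a Bernoulli$(a)$ subset of $V_c\setminus\{m\}$ with probability $2/(ta)$, and null otherwise. It dominates the useful probabilities, because $\frac2{ta}\,a(1-a)\geq\frac1t$. For $m\in V_c$, the target law of the second slot is a Bernoulli$(1/t)$ subset of $[N]\setminus\{m\}$ with probability $4a$, and null otherwise. It dominates because $4a(1-1/t)^2\geq a$. For $m\notin V_c$, the second slot is null.

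The useful query in the first slot is determined by $S\setminus\{m\}$ and the event $m\in T$. The one in the second slot is determined by $T\setminus\{m\}$ and the event $m\in S$. The two slots are therefore independent, and their joint law depends on $\theta$ only through $V_c$. The scheme has type $(1,M)$, and its expected download is at most
\begin{align}
2t+\frac{2N}{ta}+4a\cdot\frac{2N}M\leq18\Delta+\Delta+2\Delta=21\Delta.
\end{align}

\section{Converse Proof for Complete Graphs}\label{sec:conv}
We first state three lemmas, which are proved in Appendices~\ref{app:hints} and \ref{app:opt}. The first two adapt the conditional copies of \cite[Section~4]{tian} to independent inputs and partial recovery.

A \emph{system} consists of independent finite random variables $X_0,\ldots,X_{n_0}$ and a function $A$ of them. Subscripts such as $X_{>p}$ denote the corresponding tuples. We define the \emph{hints} $Z_p^s$ of the system by induction on $s$. The hints $Z_p^0$ are constant. For $s\geq1$, the hint $Z_p^s$ is obtained by passing $X_p$, with fresh randomness, through the channel
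\begin{align}\label{eq:hint}
X_p\ \longrightarrow\ (A,X_{>p},Z_{\leq p}^{s-1}).
\end{align}
That is, $Z_p^s$ has the same joint law with $X_p$ as the tuple on the right, but it is generated from $X_p$ alone. In particular, the inputs stay independent given the hints.

Independent systems $(X_{m,0},\ldots,X_{m,n_0};A_m)$ can be merged into one, with $X_p=(X_{m,p})_m$ and $A=(A_m)_m$. By induction on $s$, the channel \eqref{eq:hint} of the merged system is the product of the individual channels. Its hints can thus be taken to be the tuples of the individual hints.

\begin{lemma}\label{lem:budget}
For every system and every $s\geq0$, we have $\sum_pI(X_p;Z_p^s)\leq sH(A)$.
\end{lemma}

\begin{lemma}\label{lem:peel}
Fix a position $r$ in a system. Let $B_p$ be generated from $X_p$ for each $p<r$, and let the pair $(U,V)$ be generated from $X_r$, all through channels with fresh randomness. Then, with $[x]^+=\max\{x,0\}$,
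\begin{align}
\sum_{s\geq1}\Big[I(U;V,A,B_{<r},X_{>r})-I(U;V,Z_r^s)\Big]^+\leq\sum_{p<r}I(X_p;B_p).
\end{align}
\end{lemma}

\begin{lemma}\label{lem:opt}
Let $\kappa\in\{1,2\}$, $n_0=\lfloor N/4\rfloor$ and $\ell=\lceil\ln N\rceil$. Suppose that the nonnegative numbers $\alpha,h,\beta,x(n),y_s(r)$ satisfy
\begin{gather}
\sum_{n=0}^{n_0}x(n)\leq\frac{\ell+1}2h,\qquad\sum_{r=0}^{n_0}y_s(r)\leq s\beta\quad(s\geq1),\label{eq:budgets}\\
\sum_{s\geq1}\ \max_{0\leq n\leq n_0}\Big[\alpha-\kappa\frac n\ell\,y_s(r)-\kappa x(n)\Big]^+\leq r\beta\quad(0\leq r\leq n_0).\label{eq:master}
\end{gather}
Then $2h+N\beta\geq(3-o(1))\,\alpha\big(N^2/(2\kappa^2)\big)^{1/3}$.
\end{lemma}

We now prove the converses of Theorem~\ref{thm:complete} and of Theorem~\ref{thm:any}, part 1, together. Fix a two-sided local scheme on $\KN^{2,\mu}$, where $\mu=1$ or $\mu\geq N$, and $N$ is large. Here, $W_{uv}$ denotes the tuple of all messages on the edge $\{u,v\}$. Let $Lh$ and $L\beta$ be the averages of $H(A_v\mid Q_v)$ over the servers $v$, under the holder laws and the non-holder laws, respectively. Each server is a holder for a fraction $2/N$ of the indices, so
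\begin{align}\label{eq:cost}
\E[D]\geq L\big(2h+(N-2)\beta\big).
\end{align}
We construct numbers that satisfy Lemma~\ref{lem:opt}.

\emph{Step 1: A random subgraph.}
Choose uniformly at random two servers $i,j$ and three ordered lists $T_i,T_j,\cR$ of $n_0$ servers each, with all $2+3n_0$ servers distinct. Let $\theta$ be a uniform message on $\{i,j\}$. These choices are independent of $\cQ$ and of the messages. Set $\cC=\{i,j\}$ if $\mu=1$ and $\cC=\{i\}$ otherwise, and let $\kappa=|\cC|$. The servers in $T=\bigcup_{c\in\cC}T_c$ are called \emph{relays}. The \emph{live} edges are
\begin{align}
\{i,j\},\qquad\{c,m\}\ \ (c\in\cC,\ m\in T_c),\qquad\{m,v\}\ \ (m\in T,\ v\in\cR).
\end{align}
In Steps 1--3, we condition on these choices, on $\cQ$, and on the messages of all non-live edges. The symbol $\E$ averages over this conditioning. The live messages remain independent and uniform, and each answer $A_v=A_v^{[\theta]}$ is a function of the live messages at $v$.

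Let $Y=(A_\cC,A_T,A_\cR)$ and $L\alpha=\E\,I(W_{ij};Y)$. If $\mu=1$, all other answers are constant, so $\alpha=1$ by \eqref{eq:dec}. If $\mu\geq N$, the only other answer that can be non-constant is $A_j$, which is a function of $W_{ij}$. Let $W_{<\theta}$ denote the messages on $\{i,j\}$ with index less than $\theta$. Then,
\begin{align}
L=I(W_\theta;A_j,Y\mid W_{<\theta})\leq I(W_\theta;A_j\mid W_{<\theta})+I(W_{ij};Y).
\end{align}
The query law of $j$ is the same for all $\mu$ choices of $\theta$. By the chain rule, the first term on the right therefore has expectation at most $Lh/\mu$. Hence $\alpha\geq1-h/N$ in this case.

\emph{Step 2: Hints at the relays.}
Fix $0\leq r\leq n_0$. A relay $m\in T_c$ has $n_0+1$ live edges. Order them by inserting $c$ into the list $\cR$ at position $r$, where positions start from $0$. Together with $A_m$, they form a system. Let $Z_m^s$ be its hint at position $r$, which is generated from $W_{cm}$.

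The systems of different relays are independent, and we merge them. Each position $p\neq r$ of the merged system consists of all the live messages of one server in $\cR$. For $p<r$, let $B_p$ be the answer of that server. Take $U=W_{ij}$ and $V=A_\cC$. This pair is generated from position $r$, with $W_{ij}$ as the fresh randomness. The tuple $(V,A_T,B_{<r},X_{>r})$ determines $Y$, so Lemma~\ref{lem:peel} gives
\begin{align}\label{eq:outer}
\sum_{s\geq1}\big[I(W_{ij};Y)-g_s\big]^+\leq\sum_{p<r}H(B_p),\qquad g_s=I\big(W_{ij};A_\cC,(Z_m^s)_{m\in T}\big).
\end{align}

\emph{Step 3: Hints at the holders.}
The tuples $(A_c,(Z_m^s)_{m\in T_c})$, $c\in\cC$, are conditionally independent given $W_{ij}$. Therefore,
\begin{align}\label{eq:split}
g_s\leq\sum_{c\in\cC}g_{s,c},\qquad g_{s,c}=I\big(W_{ij};A_c,(Z_m^s)_{m\in T_c}\big).
\end{align}
Fix $c$, $s$ and $0\leq n\leq n_0$. Order the live edges of $c$ by inserting the other holder into the list $T_c$ at position $n$. Together with $A_c$, they form a system. Let $\widehat Z_{c,n}^l$, $l\geq1$, be its hints at position $n$.

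Apply Lemma~\ref{lem:peel} to this system at position $n$, with $U=W_{ij}$ and $V$ constant. For $B_0,\ldots,B_{n-1}$, take the hints $Z_m^s$ of the first $n$ relays $m_0,\ldots,m_{n-1}$ of $T_c$. The hints of the remaining relays of $T_c$ are generated from the positions after $n$, so the first mutual information in the lemma is at least $g_{s,c}$. Keeping the first $\ell$ terms of the sum gives
\begin{align}\label{eq:inner}
\ell\,g_{s,c}\leq\sum_{p<n}I(W_{cm_p};Z_{m_p}^s)+\sum_{l=1}^\ell I(W_{ij};\widehat Z_{c,n}^l).
\end{align}

\emph{Step 4: Averaging.}
Consider the following random system. Choose a uniform server $v$, a uniform ordered list of $n_0+1$ of its edges, uniform values for its other messages, and a query. The inputs are the messages on the listed edges, and $A$ is the answer of $v$. Define
\begin{align}
Ly_s(p)&=\E\,I(X_p;Z_p^s),&&\text{for a query with the non-holder law},\\
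Lx(p)&=\frac1\ell\sum_{l=1}^\ell\E\,I(X_p;Z_p^l),&&\text{for a query with the holder law}.
\end{align}
Lemma~\ref{lem:budget} and the fact that conditioning reduces entropy give \eqref{eq:budgets}.

For every $r$, a relay in Step 2 and its ordered list of edges are uniform. By \eqref{eq:priv0}, its query has the non-holder law, whatever $\theta$ and the lists are. Its system is thus distributed as the first random system above, and $\E\,I(W_{cm_p};Z_{m_p}^s)=Ly_s(r)$. In the same way, \eqref{eq:priv1} shows that the last sum in \eqref{eq:inner} has expectation $\ell Lx(n)$. By \eqref{eq:split} and \eqref{eq:inner},
\begin{align}
\E\,g_s\leq\kappa L\Big(\frac n\ell\,y_s(r)+x(n)\Big),\qquad0\leq n\leq n_0.
\end{align}
Also, $\E\,H(B_p)\leq L\beta$ in \eqref{eq:outer}. Taking expectations there, and using the convexity of $[\,\cdot\,]^+$, gives \eqref{eq:master}.

We can now apply Lemma~\ref{lem:opt} and \eqref{eq:cost}. For $\mu=1$, we have $\kappa=2$ and $\alpha=1$, so $\E[D]/L\geq(\frac32-o(1))N^{2/3}$. For $\mu\geq N$, we have $\kappa=1$, and either $h\geq N^{5/6}$ or $\alpha\geq1-N^{-1/6}$. In both cases, $\E[D]/L\geq(3\cdot2^{-1/3}-o(1))N^{2/3}$. This proves both converses.

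\appendices

\section{Proofs of Lemmas~\ref{lem:budget} and \ref{lem:peel}}\label{app:hints}
For Lemma~\ref{lem:budget}, let $Z^{s-1}$ be the tuple of all hints of round $s-1$. The hints $Z_{>p}^{s-1}$ are generated from $X_{>p}$, and different positions are independent. Hence, by \eqref{eq:hint},
\begin{align}
I(X_p;Z_p^s)=I(X_p;A,X_{>p},Z^{s-1})=I(X_p;Z_p^{s-1})+I(X_p;A\mid X_{>p},Z^{s-1}).
\end{align}
By the chain rule, the last terms sum over $p$ to $H(A\mid Z^{s-1})\leq H(A)$. Induction on $s$ proves the lemma.

For Lemma~\ref{lem:peel}, fix $s\geq1$ and write $Z=Z_{\leq r}^{s-1}$. For $p<r$, let
\begin{align}
Y_p=(B_{p+1},\ldots,B_{r-1},U,V,X_{>r},Z).
\end{align}
This tuple is generated from $(X_{>p},Z_{\leq p}^{s-1})$, using randomness that is independent of the inputs, of $B_p$ and of $Z_{\leq p}^{s-1}$. By \eqref{eq:hint} and data processing,
\begin{align}
I(B_p;Z_p^s)=I(B_p;A,X_{>p},Z_{\leq p}^{s-1})\geq I(B_p;A,Y_p).
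\end{align}
Independence of the positions gives $I(B_p;Y_p)=I(B_p;Z_p^{s-1})$. Subtracting and summing over $p<r$, we obtain
\begin{align}
\sum_{p<r}\big(I(B_p;Z_p^s)-I(B_p;Z_p^{s-1})\big)
&\geq\sum_{p<r}I(B_p;A\mid Y_p)\notag\\
&=I(B_{<r};A\mid U,V,X_{>r},Z)\label{eq:p1}\\
&=I(B_{<r};A,U,V\mid X_{>r},Z)\label{eq:p2}\\
&\geq I(B_{<r};U\mid V,A,X_{>r},Z)\label{eq:p3}\\
&\geq I(U;V,A,B_{<r},X_{>r})-I(U;V,A,X_{>r},Z).\label{eq:p4}
\end{align}
Here, \eqref{eq:p1} is the chain rule, and \eqref{eq:p2} holds because the positions remain independent given $Z$. The last term of \eqref{eq:p4} equals $I(U;V,Z_r^s)$. Indeed, $(A,X_{>r},Z)$ and $Z_r^s$ have the same conditional law given $X_r$, and each is conditionally independent of $(U,V)$ given $X_r$. Since \eqref{eq:p3} is nonnegative, we may take the positive part of \eqref{eq:p4}. Summed over $s$, the left side telescopes, and $I(B_p;Z_p^s)\leq I(B_p;X_p)$ for every $s$. This proves the lemma.

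\section{Proof of Lemma~\ref{lem:opt}}\label{app:opt}
We take a weighted average of the inequalities \eqref{eq:master} over many scales of $r$. Set
\begin{align}
\Delta=\Big(\frac{N^2}{2\kappa^2}\Big)^{1/3},\qquad\gamma=\frac{2\Delta}N,\qquad\lambda_0=\frac{\kappa\Delta}2,
\end{align}
so that $1/\gamma=\kappa\lambda_0\gamma=N/(2\Delta)$ and $\kappa/\lambda_0=2/\Delta$. For $z\in[z_1,z_2]=[1/\ln N,(\ln N)^2]$, let
\begin{align}
w(z)=\min\{1,z^{-3/2}\},\qquad\lambda(z)=\lambda_0z^{-1/2}.
\end{align}
For large $N$, we have $\ell\lambda(z)\leq n_0$ on this interval. For real $u\in[\sqrt N,n_0]$ and $\xi>0$, write $y(u,\xi)=y_{\lceil\xi\rceil}(\lfloor u\rfloor)$.

Use \eqref{eq:master} with $r=\lfloor u\rfloor$, and write the sum over $s$ as an integral over $\xi>0$, with $s=\lceil\xi\rceil$. Substitute $\xi=u\gamma z$, keep only $z\in[z_1,z_2]$, and choose $n=\lfloor\ell\lambda(z)\rfloor$. Since $[x]^+\geq w(z)x$ for every real $x$, dividing by $u\gamma$ gives
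\begin{align}\label{eq:three}
\alpha\int_{z_1}^{z_2}w(z)\,dz\leq\frac\beta\gamma+\kappa\int_{z_1}^{z_2}w(z)\,x(\lfloor\ell\lambda(z)\rfloor)\,dz+\kappa\int_{z_1}^{z_2}w(z)\lambda(z)\,y(u,u\gamma z)\,dz.
\end{align}
The integral on the left equals $3-3/\ln N$, and $\beta/\gamma=N\beta/(2\Delta)$.

For the second term on the right, note that $w(z)\,dz\leq z^{-3/2}dz=\frac2{\lambda_0}|d\lambda|$. By \eqref{eq:budgets}, this term is at most
\begin{align}
\frac{2\kappa}{\lambda_0\ell}\sum_{n=0}^{n_0}x(n)\leq\Big(1+\frac1\ell\Big)\frac{2h}\Delta.
\end{align}

For the third term, $w(z)\lambda(z)\leq\lambda_0z^{-2}$. Returning to the variable $\xi$, this term is at most
\begin{align}
\kappa\lambda_0\gamma\,u\int_{\xi_1}^{\xi_2}\frac{y(u,\xi)}{\xi^2}\,d\xi,\qquad\xi_1=\sqrt N\gamma z_1,\quad\xi_2=n_0\gamma z_2.
\end{align}
Average \eqref{eq:three} over $u\in[\sqrt N,n_0]$ with the density $1/(u\Lambda)$, where $\Lambda=\ln(n_0/\sqrt N)$. By \eqref{eq:budgets}, $\int y(u,\xi)\,du\leq(\xi+1)\beta$. The average of the third term is therefore at most
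\begin{align}
\frac{N\beta}{2\Delta\Lambda}\int_{\xi_1}^{\xi_2}\frac{\xi+1}{\xi^2}\,d\xi\leq\frac{N\beta}{2\Delta}\cdot\frac{\Lambda+3\ln\ln N+1/\xi_1}\Lambda=(1+o(1))\frac{N\beta}{2\Delta},
\end{align}
because $\Lambda=\Theta(\ln N)$ and $\xi_1\to\infty$. Altogether, $(3-o(1))\alpha\leq(1+o(1))(2h+N\beta)/\Delta$, as claimed.

\section{Proofs of Theorems~\ref{thm:type} and \ref{thm:reg}}\label{app:type}
Fix a server $v$ and a law for its query, and let $H_v=H(A_v\mid Q_v)$. For $f\in\cI_v$ and a set $\cF$ of indices, define
\begin{align}
J_v(f,\cF)=I\big(W_f;A_v\mid Q_v,(W_g)_{g\in\cI_v\setminus(\cF\cup\{f\})}\big).
\end{align}
Independence of the messages gives
\begin{align}\label{eq:J}
\sum_{f\in\cF\cap\cI_v}J_v(f,\cF)\leq H_v.
\end{align}
The value $J_v(f,\cF)$ does not depend on whether $f\in\cF$. Hence, if $\cF$ is a Bernoulli$(p)$ subset of a set $E_0\subseteq\cI_v$, then
\begin{align}\label{eq:Jp}
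\sum_{f\in E_0}\E\,J_v(f,\cF)\leq H_v/p.
\end{align}
The following lemma holds for any storage.

\begin{lemma}\label{lem:tree}
Fix the desired index $k$, a set $\cR$ of non-holders, and a disjoint union $\cF=\{k\}\cup\cF_1\cup\cF_2$ of indices. Assume the following.
\begin{enumerate}
\item Each $f\in\cF_1$ is stored at exactly one holder. Its other servers form a set $T_f$, and the sets $T_f$ are disjoint from each other and from $\cR$.
\item Each $g\in\cF_2$ is stored at exactly one server of $\bigcup_fT_f$, and its other servers lie in $\cR$.
\end{enumerate}
Then, with all terms evaluated under the laws of the queries $Q_v^{[k]}$,
\begin{align}
L\leq\sum_{c:\,k\in\cI_c}J_c(k,\cF)+\sum_{f\in\cF_1}\sum_{m\in T_f}J_m(f,\cF)+\sum_{v\in\cR}H_v.
\end{align}
\end{lemma}
\begin{Proof}
Condition on $\cQ$ and on the messages outside $\cF$. For a holder $c$, let $\cF^c=\cF_1\cap\cI_c$, and let $Y_c$ be the tuple of answers of the servers in $\bigcup_{f\in\cF^c}T_f$. The pairs $(A_c,Y_c)$ are conditionally independent given $W_k$. Together with $A_\cR$, they determine $W_k$, since all other answers are constant. Thus,
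\begin{align}
L\leq\sum_cI(W_k;A_c,Y_c)+\sum_{v\in\cR}H(A_v).
\end{align}
As $A_c$ is a function of $(W_k,W_{\cF^c})$, we have
\begin{align}
I(W_k;Y_c\mid A_c)\leq I(W_k,W_{\cF^c};Y_c)\leq\sum_{f\in\cF^c}\sum_{m\in T_f}I(W_f;A_m).
\end{align}
The last step holds because the answers in $Y_c$ are conditionally independent given $(W_k,W_{\cF^c})$, and each depends on this tuple only through its own $W_f$. Averaging over the conditioning proves the lemma.
\end{Proof}

Now take a scheme of type $(M_1,M_0)$ on a simple graph. Let $\eta=d/8$, $0<\sigma\leq\frac12$ and $0<\tau\leq\frac14$. We discard edges in two stages.

First, for each server $m$ and each of its non-holder laws, let $\cF$ be a Bernoulli$(\sigma)$ subset of $\cI_m$. Discard every $f\in\cI_m$ with $\E\,J_m(f,\cF)>M_0H_m/(\sigma\eta)$. By \eqref{eq:Jp}, each law accounts for at most $\eta/M_0$ edges. Let $E'$ be the set of remaining edges.

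Second, for each server $c$ and each of its holder laws, let $\cF$ be a Bernoulli$(\tau)$ subset of $\cI_c\cap E'$. Discard every $f\in\cI_c\cap E'$ with $\E\,J_c(f,\cF)>M_1H_c/(\tau\eta)$. Each stage discards at most $N\eta$ edges, so the remaining set $E''$ has at least $K-2N\eta=K/2$ edges.

Fix $k\in E''$, with holders $i,j$. Independently give each non-holder the tag $i$, the tag $j$, the tag $*$, or no tag, with probabilities $\tau,\tau,\sigma$ and $1-2\tau-\sigma$. Let $\cR$ consist of the servers tagged $*$ in the component of $k$. Let $\cF_1$ consist of the edges $\{c,m\}\in E'$ such that $c\in\{i,j\}$ and $m$ has the tag $c$. Let $\cF_2$ consist of all edges between these servers $m$ and $\cR$. Lemma~\ref{lem:tree} applies.

At a holder $c$, the edges of $\cF$ other than $k$ are sampled exactly as in the second stage. Given $f=\{c,m\}\in\cF_1$, the other edges of $\cF$ at $m$ are sampled as in the first stage, conditioned on omitting the edge from $m$ to the other holder, if there is one. This event has probability at least $\frac12$, so the conditioning at most doubles the expectation of $J_m\geq0$. Taking expectations in Lemma~\ref{lem:tree} gives
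\begin{align}\label{eq:edge}
L\leq\frac{M_1}{\tau\eta}(H_i+H_j)+\frac{2\tau M_0}{\sigma\eta}\sum_{c\in\{i,j\}}\sum_{m\sim c}H_m+\sigma\sum_vH_v.
\end{align}
Here $H_v=H(A_v^{[k]}\mid Q_v^{[k]})$, the server $m$ ranges over the non-holders adjacent to $c$, and $v$ ranges over the non-holders in the component of $k$.

\emph{Theorem~\ref{thm:type}.}
Let $x=\max\{(M_0M_1/\eta^2)^{1/3},M_1/\eta\}$, so that the claimed bound is $8x$. It is trivial if $x>\frac12$. Otherwise, choose $\sigma=x$ and $\tau=M_1/(4\eta x)\leq\frac14$. In \eqref{eq:edge}, each holder has coefficient $4x$, and each non-holder has coefficient at most $M_0M_1/(\eta x)^2+x\leq2x$. Hence $D_k\geq L/(4x)$ for at least $K/2$ indices, and the rate is at most $8x$.

\emph{Theorem~\ref{thm:reg}.}
Here $M_0=M_1=1$, $K=Nd/2$ and $N\geq3$. Let $S_1$ and $S_0$ be the sums of $H_v$ over all servers, under the holder laws and the non-holder laws, respectively. Then $K\E[D]\geq dS_1+(K-d)S_0$. In particular, $dS_1\leq K\E[D]$ and $S_0\leq3\E[D]$.

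Sum \eqref{eq:edge} over $k\in E''$. A given server appears at most $d$, $d^2$ and $N_0d/2$ times in the three terms, respectively. Dividing by $K$ gives
\begin{align}
\frac L2\leq\E[D]\Big(\frac8{\tau d}+\frac{96\tau}{\sigma N}+\frac{3\sigma N_0}N\Big).
\end{align}
Let $x=\max\{1/d,(N_0/(dN^2))^{1/3}\}$, and choose $\tau=1/(4dx)$ and $\sigma=\min\{xN/(2N_0),\frac12\}$. The three terms are at most $32x$, $48x$ and $2x$. The rate is therefore at most $164x$.

\section{Proof of Theorem~\ref{thm:any}, Part 2}\label{app:rho}
The lower bound is \eqref{eq:any}. For the upper bound, define $h$ and $\beta$ as in Section~\ref{sec:conv}, so that $\E[D]\geq L(\rho h+(N-\rho)\beta)$. Let $n_1=\lceil N^{2/3}\rceil$ and $n_2=\lceil N^{1/3}\rceil$, with $N$ large in terms of $\rho$.

Choose uniformly at random the following pairwise disjoint sets of servers: a set of $\rho$ holders; for each holder, $n_1$ sets of $\rho-1$ relays; and $n_2$ further sets of size $\rho-1$, whose union is $\cR$. Let $k$ be a uniform message on the set of holders. Form $\cF_1$ by joining each holder to each of its $n_1$ sets, and picking a uniform message on the resulting $\rho$-set. Form $\cF_2$ in the same way, by joining each relay to each of the $n_2$ further sets. Lemma~\ref{lem:tree} applies.

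A holder stores $n_1+1$ messages of $\cF$. Given the server and the set of these messages, $k$ is uniform among them, by symmetry. Likewise, a relay stores $n_2+1$ messages of $\cF$, and the one in $\cF_1$ is uniform among them. By \eqref{eq:priv1} and \eqref{eq:priv0}, the query laws do not depend on which message plays this role. Thus, \eqref{eq:J} and Lemma~\ref{lem:tree} give
\begin{align}
1\leq\frac{\rho h}{n_1+1}+\frac{\rho(\rho-1)n_1\beta}{n_2+1}+(\rho-1)n_2\beta.
\end{align}
For fixed $\rho$, the right side is $O(N^{-2/3})\cdot(\rho h+(N-\rho)\beta)$. The rate is therefore $O(N^{-2/3})$.

\end{document}
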